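# Input Recovery without Simulation in Quantum Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known provable attacks on the gradients of variational quantum circuits work by simulating the circuit, which has suggested that an exponentially large dynamical Lie algebra (DLA) protects the input. We ask: *what do gradients reveal to an attacker who knows nothing about the circuit beyond its first few layers?* For product encodings followed by general single-qubit rotations, one gradient gives the input in closed form, whatever the remaining circuit and cost function. For arbitrary pure encodings, we prove that the gradients of a deep random brickwork circuit act as classical shadows. Weighted products of two entries estimate every observable on $O(\log n)$ consecutive qubits, in polynomially many rounds and polynomial classical time. This holds at inverse-polynomial signal-to-noise ratio, even if all but $O(\log n)$ layers are frozen and secret. We use it to invert shallow entangling encodings and to recover every member of a separated, polynomial-size batch from aggregated gradients.

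## I. Introduction

In federated learning, clients keep their data and publish gradients. This offers little protection for classical networks, since the input to an affine layer is a ratio of its weight and bias gradients [1]. Kumar et al. [2] argued that variational quantum circuits (VQCs) with high-frequency encodings resist such inversion.

Heredge et al. [3] related this question to the DLA. Their attacker simulates the ansatz to extract a *snapshot* of expectation values (a weak breach) and then inverts it to obtain the input (a strong breach). The first step needs a DLA of polynomial dimension, so they identify an exponential DLA as a possible defense, at a cost in trainability.

Later work keeps this dependence on evaluating the ansatz. Bärligea et al. [4] make further polynomial DLAs simulable. Papadopoulos et al. [5] invert gradients numerically on a few qubits by running the whole circuit on trial inputs. The closed-form attack in [6] uses a classical layer of a hybrid model. We therefore ask: *does the attacker need to evaluate the ansatz at all?*

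Table I summarizes our answer. None of the attacks restricts the DLA. The main result is Theorem 8.

| Breach | Input | Circuit | Rounds |
|---|---|---|---|
| Strong (Theorem 3) | Pauli product encoding | General single-qubit rotations, then anything | One |
| Weak (Theorem 8) | Any pure state | Random brickwork, then a secret scrambler | Polynomial |
| Strong (Theorem 9) | Separated batch of product states | As in Theorem 8 | Polynomial |
| Strong (Corollary 10) | Constant-depth 1D encoding | As in Theorem 8 | Polynomial |

*Table I. Classical attacks that read only the first layers.*

Several ingredients are known. Symmetries constrain neural network gradients [7], and redundant circuit parameters lie in the kernel of the quantum Fisher matrix [8]. The covariance in Theorem 1 is a standard Haar calculation [9], related to the recovery of that matrix from random measurements [10]. We also use shallow classical shadows [11], the endpoint walk of a spreading operator [12], and tensor decomposition, which Wang, Lee and Lei applied to classical gradients [13].

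The main new step is Lemma 6. A gradient covariance mixes a linear and a quadratic function of the input state, and the lemma suppresses the quadratic part for every state.

Section II sets up the model and Section III treats product encodings. Sections IV and V recover and invert snapshots. Section VI discusses limitations.

## II. General Framework

### A. Head and Tail of a Circuit

There are $n$ qubits, and $N=2^n$. The data enter through a Hermitian operator $R$ with trace norm $\|R\|_1\le1$. For one input, $R=\rho(\mathbf x)$. For a weighted batch, $R=\sum_b w_b\rho(\mathbf x_b)$ with $\sum_b|w_b|\le1$.

Write the ansatz as $WU$, with *head* $U$ and *tail* $W$. For an observable $O$, the output is
$$y=\operatorname{Tr}(K\sigma),\qquad K=W^\dagger OW,\qquad \sigma=URU^\dagger .$$
Its derivative under $U\mapsto e^{-i\alpha A}U$ is
$$C(A)=\operatorname{Tr}(KX_A),\qquad X_A=-i[A,\sigma].\tag{1}$$
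The gradient entry of a head parameter $\theta_j$ is $C(A_j)$, where $A_j=i(\partial_jU)U^\dagger$. Expanding the commutators gives
$$\operatorname{Tr}(X_AX_{A'})=\operatorname{Tr}\big(\sigma^2(AA'+A'A)\big)-2\operatorname{Tr}(\sigma A\sigma A').\tag{2}$$
As in [3], we mostly work with gradients of $y$. The Appendix treats nonlinear costs.

### B. Blind Recoverability

**Definition 1 (Blind attack).** A blind attack is a classical algorithm that receives the encoding map, the head gates and their gradient entries. It knows nothing of $K$ except the scale $s$ defined below.

**Definition 2 (Local snapshot).** The $k$-local snapshot of $\rho$ lists $\operatorname{Tr}(P\rho)$ for all Pauli strings $P$ supported within $k$ consecutive qubits.

The full snapshot of an exponential DLA is too long to write down. Local snapshots with $k=O(\log n)$ suffice to train one-dimensional logarithmic-depth models with local observables on the client's data. Recovering them is thus a weak breach in the operational sense of [3].

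The first theorem identifies the information available to a blind attack.

**Theorem 1.** Let $\sigma=|\chi\rangle\langle\chi|$, and let $F_{jk}=\operatorname{Re}\langle A_jA_k\rangle_\chi-\langle A_j\rangle_\chi\langle A_k\rangle_\chi$ be the Fisher matrix of the head.

(a) As $K$ ranges over Hermitian operators, the head gradient ranges over exactly the column space of $F$.

(b) If $O\neq I$ is a Pauli string and $W$ is Haar random, the law of the head gradient depends on the input only through $F$. Its covariance is $2s^2F$, where $s^2=N/(N^2-1)$.

*Proof.* Put $v_j=(A_j-\langle A_j\rangle)\chi$ and $\phi=(K-\langle K\rangle)\chi$. Then $C(A_j)=-2\operatorname{Re}\langle iv_j|\phi\rangle$, and the vectors $iv_j$ have real Gram matrix $F$. Every $\phi\perp\chi$ occurs, by taking $K=|\phi\rangle\langle\chi|+|\chi\rangle\langle\phi|$. This proves (a).

In (b), the law of $\phi$ is unitarily invariant on $\chi^\perp$, and the law of $\|\phi\|$ does not depend on $\chi$. So the law of $\sum_jc_jC(A_j)$ depends only on $c^{\mathsf T}Fc$, and these laws determine the joint law. Schur's lemma gives $\mathbb E\operatorname{Tr}(KX)\operatorname{Tr}(KX')=s^2\operatorname{Tr}(XX')$ for traceless Hermitian $X,X'$. Now apply (2). ∎

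Section III exploits the kernel of $F$, and Section IV exploits its entries.

### C. Scrambling Tails

Give the traceless Hermitian matrices the inner product $\langle X,X'\rangle=\operatorname{Tr}(XX')$. For a linear map $Q$ on this space, $\operatorname{tr}Q$ and $\|Q\|_F$ denote its trace and Frobenius norm. Fix a sufficiently large absolute constant $c$.

**Definition 3 (Scrambled observable).** A random traceless Hermitian $K$ is scrambled at scale $s$ if, for every $Q$,
$$\mathbb E\big(\langle K,QK\rangle-s^2\operatorname{tr}Q\big)^2\le c\,s^4\|Q\|_F^2 .\tag{3}$$

This property is preserved under conjugation by an independent unitary. Taking $Q$ of rank one gives
$$\mathbb E\,\big(\operatorname{Tr}KX\big)^4=O(s^4\|X\|_F^4).\tag{4}$$

A *brickwork circuit* on a ring of even length $n$ alternates between layers of two-qubit gates on $(1,2),(3,4),\dots$ and on $(2,3),\dots,(n,1)$. Its DLA is $\mathfrak{su}(2^n)$. It is *random* if the gates are independent and Haar distributed.

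**Lemma 2.** Let $O\ne I$ be a Pauli string. If $W$ is Haar random, or is a random brickwork circuit of depth at least $c_1n$ for a suitable constant $c_1$, then $K$ is scrambled with $s^2=N/(N^2-1)$.

*Proof.* We may take $Q$ symmetric. For Haar $W$, the function $f=\langle K,QK\rangle$ has mean $s^2\operatorname{tr}Q$. Its derivative along $We^{i\alpha A}$ is $2\langle QK,i[K,A]\rangle$, so $\|\nabla f\|\le4\|QK\|_F$. The Poincaré inequality on $U(N)$ states that $\operatorname{Var}f\le O(1/N)\,\mathbb E\|\nabla f\|^2$ [14]. Since $\mathbb E\|QK\|_F^2=s^2\|Q\|_F^2$ and $s^2\ge1/N$, we obtain (3).

For brickwork of depth $L$, the moment operators of order at most four are within $O(\gamma^L)$ of the Haar ones in operator norm, for an absolute $\gamma<1$ [15]. Since $\|O\|_F^2=N$ and $|\operatorname{tr}Q|\le N\|Q\|_F$, the left side of (3) changes by $O(\gamma^LN^2\|Q\|_F^2)$. This is at most $s^4\|Q\|_F^2$ for $L\ge c_1n$. ∎

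## III. Direct Recovery for Product Encodings

### A. Recovery from One Gradient

Suppose one qubit is prepared in $R_X(x)|0\rangle$, unentangled with the rest. Its Bloch vector is $\mathbf r=(0,-\sin x,\cos x)$. Suppose the next gate on it is $u=R_Z(\theta_3)R_Y(\theta_2)R_Z(\theta_1)$, whose parameters are used nowhere else.

The cost may be any differentiable function of the resulting state, and may also depend directly on the data. This allows arbitrary later gates, noise channels, data reuploading and classical postprocessing.

Let $\mathbf P=(X,Y,Z)$. Define $\boldsymbol\tau\in\mathbb R^3$ as the gradient of the cost under $u\mapsto u\,e^{-i\boldsymbol\alpha\cdot\mathbf P/2}$ at $\boldsymbol\alpha=0$.

> **Algorithm 1: One-gradient recovery**
>
> **Require:** $u$ and its three gradient entries $C_1,C_2,C_3$.
>
> 1. Compute the unit vectors $\mathbf a_j$ defined by $u^\dagger\partial_ju=-\tfrac i2\mathbf a_j\cdot\mathbf P$.
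> 2. Solve $C_j=\mathbf a_j\cdot\boldsymbol\tau$ for $\boldsymbol\tau$.
> 3. Return $\arg(\tau_y+i\tau_z)$ modulo $\pi$.

The Gram matrix of the $\mathbf a_j$ has eigenvalues $1$ and $1\pm\cos\theta_2$, so step 2 amplifies errors by at most $\sqrt2/|\sin\theta_2|$. Recovery modulo $\pi$ is the convention of [3].

**Theorem 3.** If $\sin\theta_2\ne0$ and $(\tau_y,\tau_z)\ne0$, Algorithm 1 returns $x$ modulo $\pi$.

If $u$ is Haar random and independent of the other parameters, this happens almost surely conditional on $\boldsymbol\tau\ne0$. Under the same conditioning, with probability at least $1-\delta$, every estimate with $\|\hat{\boldsymbol\tau}-\boldsymbol\tau\|\le\eta\|\boldsymbol\tau\|$ gives error at most $\pi\eta/(2\delta)$.

*Proof.* Fix all other parameters, and let $\Omega\in SO(3)$ be the rotation induced by $u$. The cost has the form $f(\Omega\mathbf r)$, so
$$\boldsymbol\tau=\mathbf r\times\Omega^{\mathsf T}\nabla f(\Omega\mathbf r).$$
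This vector is orthogonal to $\mathbf r$. Hence, for some angle $\beta$,
$$\boldsymbol\tau=\|\boldsymbol\tau\|\,(\cos\beta,\ \sin\beta\cos x,\ \sin\beta\sin x),$$
which proves the first claim.

Multiplying $\Omega$ on the right by a rotation about $\mathbf r$ preserves both Haar measure and $\Omega\mathbf r$, and it rotates $\boldsymbol\tau$ about $\mathbf r$. So $\beta$ is uniform given $\|\boldsymbol\tau\|$, and $\Pr(|\sin\beta|<\delta)\le\delta$. Outside this event, for $\eta<\delta$, the error is at most $\arcsin(\eta/\delta)\le\pi\eta/(2\delta)$. For $\eta\ge\delta$ the bound is trivial. ∎

**Corollary 4.** Assume Haar initialization of the first rotations.

(a) Suppose $\|\boldsymbol\tau\|\le1$ and $\mathbb E\|\boldsymbol\tau\|^2\ge v$. Then $O(v^{-1}\log(1/\delta))$ independent initializations, each giving $\boldsymbol\tau$ to absolute error $\epsilon\sqrt v/8$, determine $x$ modulo $\pi$ within $\epsilon\le1$ with probability at least $1-\delta$.

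(b) Suppose $x$ is encoded by the Fourier tower $\bigotimes_{l=1}^mR_X(5^{l-1}x)$ of [2], and each qubit's $\boldsymbol\tau$ is almost surely nonzero and known to relative error $\eta$. Then one gradient determines $x$ modulo $\pi$ within $5^{1-m}\pi/12$, with probability at least $1-7m\eta$.

*Proof.* (a) Uniformity of $\beta$ gives $\mathbb E(\tau_y^2+\tau_z^2)\ge v/2$. So each round has $\tau_y^2+\tau_z^2\ge v/4$ with probability at least $v/4$. If such a round occurs, the round with the largest estimated $\|(\tau_y,\tau_z)\|$ has true value at least $\sqrt v/4$. Its angular error is at most $\arcsin(\epsilon/2)\le\epsilon$.

(b) Apply Theorem 3 with $\delta=7\eta$ to obtain all $m$ angles modulo $\pi$ with errors below $\pi/12$. An estimate of $5^{l-1}x$ with error below $\pi/12$ predicts $5^lx$ within $5\pi/12$. The correct representative of the next measured angle is therefore the unique one at distance less than $\pi/2$ from the prediction. Induct on $l$. ∎

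The high frequencies proposed as a defense thus give this attacker exponentially better precision.

### B. First Layers with Two Rotations

The ansatz of [2] has only two rotations per qubit in each layer. The input then appears in second moments of the gradient of $y$.

**Proposition 5.** Let $u=R_Z(\varphi)R_Y(\theta)$, with $\theta,\varphi$ uniform and independent of each other and of the remaining circuit. Then, for some $\nu\ge\mathbb EC_\varphi^2$,
$$\mathbb E\big[-(1+6\cos2\theta)\,C_\varphi^2+4i\cos\theta\,C_\theta C_\varphi\big]=\nu e^{2ix}.$$

*Proof.* Write $y=h_0+\mathbf h\cdot\Omega_Z(\varphi)\mathbf m$, where $\mathbf m=(\cos x\sin\theta,-\sin x,\cos x\cos\theta)$ and $(h_0,\mathbf h)$ is independent of both angles. With $\mathbf h'=\Omega_Z(-\varphi)\mathbf h$,
$$C_\theta=\mathbf h'\cdot(m_z,0,-m_x),\qquad C_\varphi=\mathbf h'\cdot(-m_y,m_x,0).$$
Put $\nu=\mathbb E(h_x^2+h_y^2)/2$. Then $\mathbb E[C_\varphi^2\mid\theta]=\nu(1-\cos^2x\cos^2\theta)$ and $\mathbb E[C_\theta C_\varphi\mid\theta]=\nu\sin x\cos x\cos\theta$. Average over $\theta$. ∎

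By Chebyshev's inequality, $O(\kappa/\epsilon^2)$ independent exact gradients give $x$ modulo $\pi$ within $\epsilon$ with probability $2/3$, where $\kappa=\mathbb E(C_\theta^2+C_\varphi^2)^2/(\mathbb EC_\varphi^2)^2$. This ratio is unchanged if the gradient is scaled down.

## IV. Snapshot Recovery with an Exponential DLA

Entangled encodings and batch averaging destroy the single-qubit identity behind Theorem 3. We treat both in the following setting.

- The operator $R$ is fixed. In each round, the head is a fresh random brickwork circuit.
- In each round, $K$ is scrambled at a known scale $s$. The sequence of these operators is independent of the heads. In particular, one secret tail may be reused throughout.
- For each head gate $g$ and each two-qubit Pauli $A\ne I$, the attacker sees the derivative under $g\mapsto e^{-i\alpha A}g$. These are known linear combinations of the entries in any nonsingular parametrization of $g$.
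- Conditional on the circuits, the errors in these derivatives are independent and centered, with variance at most $\Lambda s^2$, where $\Lambda\ge1$. We write $\hat C$ for a noisy entry.

Any head layers that the attack does not use can be absorbed into the tail.

For a pure state and commuting Paulis $S,S'$, half of (2) equals $\langle SS'\rangle-\langle S\rangle\langle S'\rangle$. We will weight the rounds so that, traced back to the input, $S$ and $S'$ spread over many qubits while their product stays on one. The second term then averages to almost zero.

### A. Suppressing the Quadratic Term

We use that the two-qubit Clifford group is a unitary 3-design [16]. That is, a polynomial of degree at most three in each of $g$ and $\bar g$, invariant under global phase, has the same Clifford and Haar averages.

**Lemma 6.** Let $V$ be a random brickwork circuit of depth $t\le n-2$ whose last layer has a gate on qubits $(0,1)$. Define
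$$\omega=\prod_{g\text{ touching qubit }0}\tfrac14\operatorname{Tr}(Z_0\,g^\dagger Z_0\,g),$$
where each trace is over two qubits. For Hermitian $\xi$ with $\|\xi\|_1\le1$, put $X=-i[Z_1,V\xi V^\dagger]$ and $X'=-i[Z_0Z_1,V\xi V^\dagger]$. Then $\mathbb E\omega^2=15^{-t}$ and
$$\Big|\tfrac12\,15^t\,\mathbb E\big[\omega\operatorname{Tr}(XX')\big]-\operatorname{Tr}(Z_0\xi^2)\Big|\le(4/5)^t .$$

*Proof.* **Reduction to Clifford gates.** Both expectations have degree at most three in each gate, so we may take the gates to be uniform Cliffords. Then $\omega=0$ except on the event $\mathcal E$ that all $t$ gates touching qubit $0$ preserve $Z_0$ up to sign. This event has probability $15^{-t}$. On it, $\omega=\pm1$ and $V^\dagger Z_0V=\omega Z_0$.

Put $S=V^\dagger Z_1V$ and $S'=V^\dagger Z_0Z_1V$. By (2), the error is at most
$$\mathbb E\big[\,|\operatorname{Tr}(\xi S\xi S')|\ \big|\ \mathcal E\big].\tag{5}$$
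Conditional on $\mathcal E$, the gates remain independent. Those touching qubit $0$ are uniform in the subgroup preserving $\pm Z_0$, and the others are uniform Cliffords.

**Distribution of the string.** Pull $Z_1$ back one layer at a time. It always has the form $\pm\bar S$ or $\pm Z_0\bar S$, where $\bar S\neq I$ is supported on qubits $1,\dots,t$. Indeed, a gate on $(-1,0)$ leaves $\bar S$ unchanged, and a gate on $(0,1)$ permutes the three nonidentity letters at qubit $1$.

Let $\ell$ be the position of the last nonidentity letter of $\bar S$. We claim that, given $\ell$, the string $\bar S$ is uniform among its $3\cdot4^{\ell-1}$ possibilities. This holds after the first step, because the subgroup contains all Cliffords on qubit $1$.

For the induction, let $(p,p+1)$ be the gate of the next layer that contains $\ell$. The letters on $1,\dots,p-1$ are uniform and independent of those at this gate, and the other gates only permute their possible values. If $p\ge1$, the gate outputs a uniform nonidentity pair. Twelve of the fifteen pairs end at $p+1$ and three end at $p$. If $p=0$, then $\ell=1$ and the letter remains uniform. The claim follows.

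**Drift of the endpoint.** Let $p_i$ be the value of $p$ at step $i$, so $p_1=0$. From $0$, it moves to $1$. From $p\ge1$, it moves to $p+1$ with probability $4/5$ and to $p-1$ with probability $1/5$. Therefore
$$\mathbb E[2^{-p_{i+1}}\mid p_i]\le\big(\tfrac45\cdot\tfrac12+\tfrac15\cdot2\big)2^{-p_i}=\tfrac45\,2^{-p_i}.$$
At the last step, $\mathbb E[2^{-\ell}\mid p_t]\le\frac35\,2^{-p_t}$. Hence $\mathbb E\,2^{-\ell}\le\frac35(4/5)^{t-1}$.

**Averaging over the string.** Diagonalize $\xi=\sum_i\xi_i|i\rangle\langle i|$. Up to signs and order, $S$ and $S'$ are $\bar S$ and $Z_0\bar S$, so
$$|\operatorname{Tr}(\xi S\xi S')|\le\tfrac12\sum_{i,j}|\xi_i\xi_j|\big(|\langle i|\bar S|j\rangle|^2+|\langle i|Z_0\bar S|j\rangle|^2\big).$$
Summing over all Paulis $P$ on qubits $0,\dots,\ell$ gives
$$\sum_P|\langle i|P|j\rangle|^2=2^{\ell+1}\big\|\operatorname{Tr}_{\rm rest}|j\rangle\langle i|\,\big\|_F^2\le2^{\ell+1}.$$
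Given $\ell$, the mean of $|\operatorname{Tr}(\xi S\xi S')|$ is therefore at most $2^\ell/(3\cdot4^{\ell-1})=\frac43\,2^{-\ell}$. So (5) is at most $\frac43\cdot\frac35(4/5)^{t-1}=(4/5)^t$. ∎

### B. Moving a Pauli String to One Qubit

The next lemma is an elementary version of the shallow-shadow argument [11]. Let $P\ne I$ be supported within $k$ consecutive qubits, with $2k\le n$, and let $U_0$ consist of the first $k$ layers.

Cover the support of $P$ by $k$ consecutive gates of the first layer. They form the base of a triangle with $k+1-i$ gates in layer $i$. Label a qubit of its top gate $0$, and expand
$$U_0^\dagger Z_0U_0=\sum_{P'}a_{P'}P'.$$

**Lemma 7.** We have $\mathbb E\,a_Pa_{P'}=0$ for $P'\ne P$, and $q_P:=\mathbb E\,a_P^2\ge25^{-k}$. Both $a_P$ and $q_P$ are computable in time $2^{O(k)}$.

*Proof.* Choose a Pauli string $D$ that anticommutes with exactly one of $P,P'$. Replacing $U_0$ by $U_0D$ preserves its law and negates $a_Pa_{P'}$, which proves the first claim.

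With Clifford gates, $q_P$ is the probability that $U_0PU_0^\dagger=\pm Z_0$. In each of the first $k-1$ layers, each of the triangle's two outer gates independently outputs the identity on its outer qubit with probability at least $1/5$. If this always happens, the string enters the top gate and has no support elsewhere. It then becomes $\pm Z_0$ with probability $1/15$. Thus $q_P\ge25^{-(k-1)}/15$.

Both quantities are computed by propagating $Z_0$ backward through a triangle on $2k$ qubits. ∎

### C. Snapshot Recovery Algorithm

> **Algorithm 2: Shadows from gradients**
>
> **Require:** $P$, accuracy $\epsilon$, and the head gates and gradient entries from $T$ rounds.
>
> 1. Set $t=\lceil\log_{5/4}(2\cdot5^k/\epsilon)\rceil$. Write the first $k+t$ layers as $U=VU_0$.
> 2. Choose qubit $0$ as in Lemma 7. Orient the ring so that qubit $1$ is its partner in layer $k+t$.
> 3. In each round, use the two entries of that gate to compute
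> $$Y=\frac{\lambda\,\hat C(Z_1)\,\hat C(Z_0Z_1)}{2s^2},\qquad\lambda=\frac{15^t\,\omega\,a_P}{q_P}.$$
> 4. Return the average of $Y$.

**Theorem 8 (Gradients are shadows of $R^2$).** There is a constant $c_0>0$ with the following property. Let $\epsilon,\delta\in(0,1/2)$ and $k+\log(1/\epsilon)\le c_0n$. For every Hermitian $R$ with $\|R\|_1\le1$, Algorithm 2 with
$$T=(2^k/\epsilon)^{O(1)}\Lambda^2/\delta$$
returns $\operatorname{Tr}(PR^2)$ within $\epsilon$, with probability at least $1-\delta-2^{-n/2}$. It uses $O(k+\log(1/\epsilon))$ layers and $\operatorname{poly}(2^k,\log(1/\epsilon))$ operations per round.

*Proof.* Put $M=25^k15^t=(2^k/\epsilon)^{O(1)}$. Since $\omega$ and $a_P$ are independent and bounded by one,
$$|\lambda|\le M,\qquad \mathbb E\lambda^2=15^t/q_P\le M.$$
Let $X=X_{Z_1}$ and $X'=X_{Z_0Z_1}$ as in (1). Both have Frobenius norm at most $2$. Define the linear map $Q=\mathbb E_U[\lambda\,X\langle X',\cdot\rangle]$. Independence of the errors gives
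$$\mathbb E[Y\mid K]=\langle K,QK\rangle/(2s^2).$$

**The trace of $Q$.** Condition on $U_0$ and apply Lemma 6 with $\xi=U_0RU_0^\dagger$. We have $\operatorname{Tr}(Z_0\xi^2)=\sum_{P'}a_{P'}\operatorname{Tr}(P'R^2)$. Multiplying by $a_P/q_P$ and using Lemma 7 gives
$$\big|\tfrac12\operatorname{tr}Q-\operatorname{Tr}(PR^2)\big|\le(4/5)^t\,\frac{\mathbb E|a_P|}{q_P}\le(4/5)^t5^k\le\epsilon/2.\tag{6}$$

**The norm of $Q$.** Let tildes refer to an independent head. Then
$$\|Q\|_F^2=\mathbb E\big[\lambda\tilde\lambda\,\langle X,\tilde X\rangle\langle X',\tilde X'\rangle\big].$$
Here $\langle X,\tilde X\rangle=\operatorname{Tr}(\sigma G)$ with $G=-i[\tilde X,Z_1]$ and $\|G\|_F\le4$. Cauchy–Schwarz gives $(\operatorname{Tr}\sigma G)^2\le\operatorname{Tr}(|\sigma|G^2)$. Averaging over the first layer gives $\mathbb E|\sigma|=\|R\|_1I/N$. Thus $\mathbb E\langle X,\tilde X\rangle^2\le16/N$, and likewise for $X'$. It follows that $\|Q\|_F^2\le16M^2/N$. By (3),
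$$\mathbb E\big(\mathbb E[Y\mid K]-\tfrac12\operatorname{tr}Q\big)^2\le4cM^2/N.\tag{7}$$

**Sampling error.** For any fixed head, (4) and the noise assumptions give $\mathbb E[\hat C(Z_1)^2\hat C(Z_0Z_1)^2]=O(\Lambda^2s^4)$. So $\mathbb EY^2=O(M\Lambda^2)$. Conditional on all the tails, the rounds are independent. With (7) and convexity, their average $\bar Y$ satisfies
$$\mathbb E\big(\bar Y-\tfrac12\operatorname{tr}Q\big)^2\le O(M\Lambda^2/T)+4cM^2/N.$$
By (6) and Chebyshev's inequality, $T=O(M\Lambda^2/(\epsilon^2\delta))$ gives failure probability at most $\delta+16cM^2/(N\epsilon^2)$. For small enough $c_0$, the last term is at most $2^{-n/2}$, and the conditions $t\le n-2$ and $2k\le n$ hold. ∎

For a pure input, $R^2=\rho(\mathbf x)$. The same rounds serve for all of the at most $n4^k$ local strings. A union bound therefore gives the whole $O(\log n)$-local snapshot to inverse-polynomial accuracy in polynomial time, for any polynomial $\Lambda$. The encoding need not be simulable or even known.

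## V. Snapshot Invertibility

### A. Aggregated Batches

Call pure product states $\rho_1,\dots,\rho_B$ *$k$-separated* if
$$\operatorname{Tr}(\rho_{b,J}\,\rho_{b',J})\le\frac1{2B}$$
for all $b\ne b'$ and every interval $J$ of $k$ qubits. For Pauli product encodings of independent uniform angles, this overlap has mean $2^{-k}$. By Markov's inequality, separation fails with probability at most $nB^3\,2^{-k}$. Random batches are thus $O(\log nB)$-separated with high probability.

We use the robust form of Jennrich's algorithm [17, Theorem 2.3]. Suppose $\sum_bc_b\,u_b\otimes v_b\otimes z_b$ has unit factors, coefficients in $[c_{\min},1]$, and three factor matrices of condition number at most $2$. Then entries known to inverse-polynomial accuracy suffice to recover each summand within $\epsilon$ in randomized polynomial time. The polynomials are in the dimension, $1/c_{\min}$, $1/\epsilon$ and the inverse failure probability.

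**Theorem 9.** In the setting of Section IV, let $R=\sum_{b=1}^Bw_b\rho_b$ be a $k$-separated batch with $k=O(\log n)$ and unknown weights. Suppose $B$, $\Lambda$, $1/\epsilon$ and $1/\min_b|w_b|$ are polynomial in $n$. For large $n$, a blind attack with polynomial time and rounds recovers every single-qubit factor of every $\rho_b$ within $\epsilon$, up to the order of the batch, with probability at least $2/3$.

*Proof.* Increase $k$ if necessary so that $2^k>2B$. For $b\neq b'$, separation gives $\|\rho_b\rho_{b'}\|_1\le2^{-\lfloor n/k\rfloor/2}$. So $R^2$ is superpolynomially close in trace norm to $\sum_bw_b^2\rho_b$.

Partition the qubits into consecutive blocks with lengths in $[k,2k)$. For a block $J$ of dimension $d$, let $e_{b,J}$ be $\rho_{b,J}-I/d$ scaled to unit Frobenius norm. For $b\neq b'$,
$$|\langle e_{b,J},e_{b',J}\rangle|=\frac{|\operatorname{Tr}(\rho_{b,J}\rho_{b',J})-1/d|}{1-1/d}\le\frac1{2B}.$$
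The Gram matrix of these vectors therefore has spectrum in $[1/2,3/2]$.

For three consecutive blocks, apply Theorem 8 to all strings that are nonidentity on each block. Up to a known normalization, this estimates
$$\sum_bw_b^2\;e_{b,J_1}\otimes e_{b,J_2}\otimes e_{b,J_3}$$
to any inverse-polynomial accuracy. The tensor has polynomial size, and Jennrich's algorithm recovers its factors up to sign.

The state $\rho_{b,J}$ projects onto the eigenvector of $\pm e_{b,J}$ whose eigenvalue has largest modulus. The gap in modulus is at least $1/2$, so this step is stable. Consecutive triples share a block, on which distinct samples have overlap at most $1/2$. Their lists can therefore be matched unambiguously. Partial traces give the single-qubit factors, and a union bound covers all strings and triples. ∎

### B. Entangling Encodings

The inversion theorem of [3] requires a tensor factor of the state that depends on only $O(1)$ features. In one dimension, local snapshots let us drop that requirement for shallow encodings. We use a parent-Hamiltonian certificate as in [18].

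**Corollary 10.** Let $\rho(\mathbf x)$, for $\mathbf x\in[0,2\pi]^n$, be prepared from $|0^n\rangle$ by a known constant-depth nearest-neighbor circuit $E(\mathbf x)$ on a line. Suppose each gate is an efficiently computable $O(1)$-Lipschitz function of the features within distance $O(1)$. In the setting of Section IV, with $\Lambda$ and $1/\epsilon$ polynomial and $n$ large, a polynomial-time blind attack finds $\mathbf x'$ with $\operatorname{Tr}(\rho(\mathbf x)\rho(\mathbf x'))\ge1-\epsilon$, with probability at least $2/3$.

*Proof.* Define
$$H(\mathbf x')=\sum_j\operatorname{Tr}\big[\rho(\mathbf x)\,E(\mathbf x')|1\rangle\langle1|_jE(\mathbf x')^\dagger\big].$$
This vanishes at $\mathbf x'=\mathbf x$. It bounds the infidelity from above, since $\sum_j|1\rangle\langle1|_j\ge I-|0^n\rangle\langle0^n|$.

Each term involves $O(1)$ consecutive qubits and features. Theorem 8 therefore approximates $H$ uniformly within $\epsilon/3$. A grid of spacing $\Theta(\epsilon/n)$ contains a point with $H\le\epsilon/3$. Dynamic programming along the line minimizes the approximation over this grid in polynomial time, and the minimizer has $H\le\epsilon$. ∎

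This covers nearest-neighbor $ZZ$ feature maps with a constant number of repetitions. The guarantee is stated in fidelity because distinct inputs can encode the same state.

## VI. Discussion

### A. Trainability and Privacy

Heredge et al. connect trainability to a weak breach through a polynomial DLA. For product encodings with general first rotations, Corollary 4 gives a strong breach whenever those rotations have inverse-polynomial gradient variance, with no assumption on the DLA.

The circuits of Lemma 2 have barren plateaus, so a client needs exponentially many shots to resolve their gradients. Theorem 8 does not remove that cost. It shows that once such gradients are published at inverse-polynomial signal-to-noise ratio, the attacker's own work is polynomial. This includes the exact-gradient model of [3].

### B. Limitations and Future Directions

Theorem 3 applies to the first step of ordinary training. Theorems 8 and 9 and Corollary 10 need the first $O(\log n)$ layers to be redrawn while the data stay fixed. We have not proved them along a gradient descent trajectory, and we have verified the scrambling condition only at linear depth. The exponents are also large: for fixed $k$, our round bound grows roughly as $\epsilon^{-14}$.

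Some restriction to local information is unavoidable. Suppose the head has depth $h$ and the inputs are codewords of a quantum code of distance greater than $4h$. Each entry of $F$ involves operators on at most $4h$ input qubits, so it is the same for all codewords. By Theorem 1(b), a secret Haar tail redrawn each round then makes the head gradient independent of the input. It remains open whether a useful model can extend this protection to all of its gradient entries.

## VII. Conclusion

An exponential DLA obstructs Lie-algebraic simulation, but input recovery does not require simulation. One gradient reveals a product input through an orthogonality relation in the first layer. Correlations within repeated gradients reveal the local snapshot of any pure input and the individual members of a separated batch. A privacy argument for a VQC must therefore account for what its first layers expose, however hard the remaining circuit is to simulate.

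## Appendix: Nonlinear Cost Functions

Let the cost be $B^{-1}\sum_bf_b(y_b)$, where $y_b$ is the output on sample $b$, $|f_b'(0)|\le1$ and $|f_b''|\le1$. Set $w_b=f_b'(0)/B$. A cost gradient entry differs from (1) by an amount $\Delta$ with
$$|\Delta|\le B^{-1}\sum_b|y_b|\,|C_b|,$$
where $C_b$ is the corresponding entry for sample $b$ alone.

Both factors have the form $\operatorname{Tr}(KX)$ with $\|X\|_F\le2$, so (4) gives $\mathbb E\Delta^2=O(s^4)$. For the tails of Lemma 2, Cauchy–Schwarz bounds the resulting mean absolute change in $Y$ by $O(M\sqrt\Lambda\,2^{-n/2})$. By Markov's inequality, the polynomial-time conclusions of Sections IV and V persist with these weights. In particular, squared error $\frac12(y_b-z_b)^2$ with labels $z_b=\pm1$ gives $|w_b|=1/B$.
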